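\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ex}{\mathcal{E}}

\begin{document}

\title{The Optimal Delay for a Given Probe Rate:\\ Randomized Single-Job Work Stealing and Sharing\\ in Many-server Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under randomized work stealing an idle server probes a random server for a waiting job. Under randomized work sharing a server with waiting jobs probes for an idle one. Existing comparisons at equal probe rate treat a few specific strategies and, for most job size distributions, rely on a mean field approximation.

We consider all stationary strategies that probe uniformly chosen targets, move single waiting jobs to idle servers and do not observe the sizes of waiting jobs. Arrivals are Poisson, the number of servers $N$ tends to infinity and the load $\lambda$ tends to one, with $N(1-\lambda)\to\beta\in(0,\infty]$. For every non-lattice job size distribution with all moments finite, we determine the limit of the smallest mean waiting time that a given probe rate allows. The lower bound requires only a finite variance, and it holds even if probes are timed with knowledge of all queue lengths.

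For $\beta=\infty$, which includes the Halfin--Whitt regime, stealing at a constant rate is asymptotically optimal and the mean field prediction is exact. For finite $\beta$ no strategy in the class attains that prediction, and the optimum is approached by a burst of steal attempts followed by slow probing. The avoidable part of the waiting time then decays exponentially in the probe rate, whereas under constant rate stealing it decays like the reciprocal of the probe rate.
\end{abstract}

\section{Introduction}

A distributed system can rebalance its work on the initiative of the servers that have none (work stealing) or of those that have too much (work sharing). In the randomized versions of these paradigms the initiator sends a probe to a random server, and a job is moved if that server is a suitable partner \cite{eager,mitz,gast}. More probes give shorter delays, so strategies should be compared at the same \emph{probe rate}, the mean number of probes per server and per time unit.

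Minnebo and Van Houdt \cite{minnebo} made such a comparison for exponential job sizes, with servers that probe at a constant rate while idle or while holding waiting jobs. Van Houdt \cite{vh} extended it to phase-type job sizes by identifying the mean field fixed point with an M/PH/1 queue with negative customers. He found that stealing is the better of these two strategies above a critical load. Convergence of the stationary distributions to the fixed point was proved for exponential job sizes in \cite{minnebo}. In \cite{vhglobal} it was proved for finite buffers and a class of Coxian distributions with decreasing hazard rate that contains the hyperexponential ones.

This leaves open what a given probe rate can achieve at best. Servers could probe in bursts, back off, use thresholds, exploit the age of the job in service, synchronize, or combine stealing with sharing. We answer this question for large, heavily loaded systems with $N$ servers and load $\lambda$, in the limit
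\begin{equation}\label{eq:regime}
N\to\infty,\qquad \lambda\to1,\qquad N(1-\lambda)\to\beta\in(0,\infty].
\end{equation}
Targets are chosen uniformly, a transfer moves one job to an idle server, and the sizes of waiting jobs are unknown. The job size $S$ is non-lattice, with mean one and finite variance.

The answer involves a single function. Let $q(\theta)$ be the mean number of waiting jobs in the queue of \cite{vh} at load one, with negative customers at rate $\theta$, and let $\vartheta$ be the inverse of $q$. Put $c=E[S^2]/(2\beta)$ and let $\Ex$ be exponential with mean one. For $b>0$ define $y(b)>0$ by
\begin{equation}\label{eq:y}
E\big[\vartheta\big(y(b)+c\,\Ex\big)\big]=b .
\end{equation}
Our results concern the stationary finite systems, with infinite buffers, in the limit \eqref{eq:regime}. Items 3) to 5) assume in addition that all moments of $S$ are finite, as they are for phase-type, Weibull and lognormal job sizes.
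\begin{enumerate}
\item Suppose the probe rate and the mean waiting time stay bounded and no steal is refused. Then, whatever the strategy, every limit of the empirical queue length distribution is that of the queue with negative customers, for a possibly random $\theta$ (Theorem \ref{th:univ}).
\item With probe rate $b$, the limiting mean waiting time is at least $c+y(b)$. Adding work sharing probes at any bounded rate, free of charge, does not lower this bound (Theorem \ref{th:lower}).
\item We find the limiting stationary distribution when a server that becomes idle sends up to $L$ probes at once and then probes at a constant rate (Theorem \ref{th:limit}). The stealing strategy of \cite{minnebo,vh} is the case $L=0$.
\item These strategies approach the lower bound, so the optimal mean waiting time converges to $c+y(b)$ (Theorem \ref{th:opt}).
\item The mean field prediction $q(b)$ is correct if and only if $\beta=\infty$, and it is then optimal. For finite $\beta$ and large $b$, the optimal excess $y(b)$ is of order $e^{-cb}$, while that of constant rate stealing is of order $1/b$ (Corollaries \ref{cor:mf} and \ref{cor:large}).
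\end{enumerate}

The reason that one function governs all strategies is the following. In heavy traffic a typical server is almost never idle, so its completions form a renewal process that the strategy cannot influence. All that the strategy controls is the intensity with which the server is probed over time. We show that the mean queue length is a convex functional of this intensity, so that fluctuations cannot help. We also show that only a constant intensity keeps the mean queue length constant, as conservation of work requires. The one remaining choice is \emph{at which level of the total workload} the unavoidable idle time is spent. It is best to spend it all at one level. A burst of probes does this without coordination, because the probability that the whole burst fails is very sensitive to the fraction of servers with waiting jobs.

The case of finite $\beta$ is the non-degenerate slowdown regime of Atar \cite{atar}. The closest work in this regime concerns dispatching with exponential job sizes. Gupta and Walton \cite{gupta} introduced the picture of a slowly varying total population around which the queue lengths and the idleness equilibrate. You \cite{you} proved stationary limits for a class of such policies by means of idleness-weighted estimates. We use the same picture, and the density in Theorem \ref{th:limit} has the same form as theirs. Trade-offs between delay and messages for a dispatcher are studied in \cite{gtz}. Other borrowed tools are credited where they are used.

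Section \ref{sec:system} defines the system and the strategies. Section \ref{sec:neg} studies the queue with negative customers when their intensity varies over time, and Section \ref{sec:limit} connects it to the finite systems. The lower bound is proved in Section \ref{sec:lower}. Stealing with backoff is analyzed in Section \ref{sec:backoff}, and Section \ref{sec:opt} derives the optimum and its consequences. Section \ref{sec:concl} concludes.

\section{System description and strategies}\label{sec:system}

We make the following assumptions throughout.
\begin{enumerate}
\item There are $N$ identical FCFS servers with infinite buffers. Each has its own Poisson arrival stream of rate $\lambda<1$ and works whenever it holds a job.
\item Job sizes are independent copies of $S>0$, with $E[S]=1$ and $m=E[S^2]/2<\infty$. The law of $S$ is non-lattice, that is, not concentrated on the multiples of one number. It does not depend on $N$.
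\item Probes and transfers take no time.
\end{enumerate}
An idle server may send a \emph{steal probe}, and a server with waiting jobs may send a \emph{share probe}. The target of each probe is uniform on the $N$ servers, independently of all that precedes it. If a probe pairs an idle server with a server that has waiting jobs, the last of these jobs may be moved to the idle server. Several probes may be sent in succession at one instant.

A \emph{strategy} decides which probes are sent and which of the possible transfers are made. It may be randomized, and it may observe the past of all servers, including the sizes of the jobs that have entered service. Given its observations, the waiting jobs have independent sizes distributed as $S$, and future arrivals and targets have their original law. A strategy is \emph{greedy} if every steal probe that finds a waiting job results in a transfer. We consider strategies in a stationary regime with finite mean queue length.

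The following greedy strategies need no information about other servers.
\begin{itemize}
\item[] \emph{Stealing with backoff $(L,r)$:} A server that becomes idle immediately sends up to $L\ge0$ steal probes, stopping at the first success. If all fail, it sends \emph{paced} steal probes at Poisson rate $r$ until it has a job again.
\end{itemize}
For $L=0$ this is the stealing strategy of \cite{minnebo,vh}. The initial burst is the traditional mechanism of \cite{eager}.

Let $X_j(t)$ be the number of jobs waiting at server $j$, and $R_j(t)$ the residual size of the job in service (zero if there is none). Angle brackets denote averages over the servers, and an omitted time argument means time zero. We write $Q_N=\av{X}$ and $p_N=\av{1[X>0]}$. Further, $I_N$ is the fraction of idle servers, $W_N$ is the total unfinished work divided by $N$, and $\xi_N$ is the empirical distribution of the $X_j$. The numbers of steal probes and of completions in $(s,t]$, divided by $N$, are $\Theta_N(s,t]$ and $C_N(s,t]$.

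The \emph{steal rate} is $E[\Theta_N(0,1]]$, while the probe rate counts probes of both kinds. The mean waiting time is $d_N=E[Q_N]/\lambda$ by Little's law, and the mean response time is $1+d_N$. Services start at total rate $\lambda N$, so
\begin{equation}\label{eq:res}
E\av{1[R>x]}=\lambda E[(S-x)^+],\qquad E[I_N]=1-\lambda,\qquad E\av{R}=\lambda m .
\end{equation}
All limits in $N$ are taken under \eqref{eq:regime}, and $c=m/\beta\in[0,\infty)$. A sequence of strategies is \emph{bounded} if its probe rates and mean waiting times are bounded.

\section{The queue with negative customers at load one}\label{sec:neg}

Take three independent counting measures on $[0,\infty)$: a Poisson process $A$ of rate one, a stationary renewal process $D$ with spacings distributed as $S$, and a Poisson process $\Pi_\mu$ with locally finite intensity measure $\mu$. Define
\[
Z_\mu(u)=(A-D-\Pi_\mu)[0,u),\qquad M_T(\mu)=\sup_{0\le u\le T}Z_\mu(u),\qquad M(\mu)=\sup_{u\ge0}Z_\mu(u).
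\]
Let $M^0(\mu)$ be defined as $M(\mu)$, but with the first point of $D$ distributed as $S$. Put
\[
F(\mu)=E[M(\mu)],\qquad p(\mu)=P[M(\mu)>0],\qquad e(\mu)=P[M^0(\mu)=0].
\]
Clearly $p(\mu)>0$. Let $\ell$ be Lebesgue measure. For $\mu=\theta\ell$ we denote these three quantities by $q(\theta)$, $p(\theta)$ and $e(\theta)$, and the law of $M(\theta\ell)$ by $\pi_\theta$.

To interpret them, take the three processes on the whole line, the third with intensity $\Theta$, and consider Loynes' construction \cite{loynes}
\begin{equation}\label{eq:loynes}
X(t)=\sup_{s\le t}\,(A-D-\Pi_\Theta)(s,t].
\end{equation}
This is a waiting room that gains a job at each point of $A$ and, unless it is empty, loses one at each completion and each negative arrival. By time reversal $X(t)$ has the law of $M(\Theta_t)$, where $\Theta_t[0,u)=\Theta(t-u,t]$. If $\Theta$ has no atoms and $F(\Theta_s)<\infty$, then
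\begin{equation}\label{eq:balance}
F(\Theta_t)-F(\Theta_s)=\int_s^t e(\Theta_u)\,du-\int_s^t p(\Theta_u)\,\Theta(du),\qquad s<t.
\end{equation}
Indeed, jobs arrive at rate one. By the Campbell--Mecke formula, completions remove them at rate $1-e(\Theta_u)$ and negative customers with intensity $p(\Theta_u)\Theta(du)$.

If $A$ is given rate $\lambda$ and $\theta=(1-\lambda)r$, then $M(\theta\ell)$ is the number of waiting jobs at a busy server in the fixed point of \cite[Theorem 1]{vh}. By monotone convergence, the mean field predictions for stealing with probe rate $\theta$ tend to $\pi_\theta$ and $q(\theta)$ as $\lambda\to1$.

The first result is an inequality of the kind conjectured by Ross and proved by Rolski \cite{rolski} for modulated arrivals. Here it is the removals that are modulated.

\begin{prop}\label{prop:convex}
If $\mu$ is a random measure with locally finite mean $\nu$, then $E[F(\mu)]\ge F(\nu)$.
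\end{prop}
\begin{proof}
By monotone convergence it suffices to treat $M_T$. Fix $A$ and $D$, and let $a_1<\dots<a_n$ be the points of $A$ in $[0,T)$. They cut $[0,a_n]$ into $n$ intervals, closed on the right. For deterministic $\mu$, the counts $P_1,\dots,P_n$ of $\Pi_\mu$ in these intervals are independent Poisson variables, with means $\mu_1,\dots,\mu_n$ say. We have
\[
M_T=g(P)=\max_{0\le k\le n}z_k,\qquad z_0=0,\qquad z_k=k-D[0,a_k]-(P_1+\dots+P_k).
\]
The Hessian of $E[g(P)]$ with respect to $(\mu_1,\dots,\mu_n)$ has entries $E[\Delta_k\Delta_l g(P)]$, where $\Delta_k$ is the forward difference in $P_k$.

For $k\le l$, let $u$, $v$ and $w$ be the maxima of $z_i$ over $i<k$, $k\le i<l$ and $i\ge l$, with $v=-\infty$ if $k=l$. Then $\Delta_l g=-1[w>u,\,w>v]$. Increasing $P_k$ by one lowers $v$ and $w$ by one, so
\[
\Delta_k\Delta_l g=1[w=u+1,\,w>v].
\]
Let $\sigma_0$ be the first index with $z_i=g$ and $\sigma_1$ the first with $z_i\ge g-1$. The last event says that $\sigma_1<k$ and $l\le\sigma_0$, that is, both $k$ and $l$ lie in $J=(\sigma_1,\sigma_0]$. The Hessian is thus $E[1_J1_J^{\mathsf T}]$, which is positive semidefinite. Jensen's inequality completes the proof.
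\end{proof}

\begin{prop}\label{prop:q}
\begin{enumerate}
\item[(a)] For $\theta>0$ we have $q(\theta)<\infty$ and $e(\theta)=\theta p(\theta)$.
\item[(b)] The function $q$ is a convex decreasing bijection of $(0,\infty)$. Its inverse $\vartheta$ is convex and satisfies
\begin{equation}\label{eq:vbounds}
1/x-4\le\vartheta(x)\le 1/x+1 .
\end{equation}
\item[(c)] For $\theta,T>0$ there is a $\gamma>0$ such that, for every locally finite measure $\nu$,
\begin{equation}\label{eq:strict}
q(\theta)-F(\theta\ell+\nu)\;\ge\; p(\theta)-p(\theta\ell+\nu)\;\ge\;\gamma\big(1-e^{-\nu[0,T)}\big).
\end{equation}
In particular $p(\theta)$ is continuous, strictly decreasing and less than one.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\tau_1<\tau_2<\dots$ be the points of $D$, so that $E[\tau_1]=m$.

(a) As $q$ is non-increasing, we may assume $\theta<1$ when proving finiteness. With $\alpha=1-\theta/2$,
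\[
M(\theta\ell)\le\sup_u\big((A-\Pi_{\theta\ell})[0,u)-\alpha u\big)+\sup_{n\ge1}\big(\alpha\tau_n-n+1\big).
\]
Both terms have finite mean, because the maximum of a random walk with negative drift and finite variance does \cite[Ch.~X]{asmussen}. The identity now follows from \eqref{eq:balance}.

(b) Convexity follows from Proposition \ref{prop:convex}. The random walk $A[0,\tau_n]-n$ has non-degenerate increments of mean zero. Its supremum is infinite, so $q(0)=\infty$ and $q(\theta)\to\infty$ as $\theta\to0$. For $\theta>1$, deleting $D$ bounds $M$ and $M^0$ by the stationary length of an M/M/1 queue with load $1/\theta$. This gives $e(\theta)\ge1-1/\theta$ and
\[
(\theta-1)/\theta^2\le p(\theta)\le q(\theta)\le1/(\theta-1).
\]
A positive convex function that tends to zero is strictly decreasing, and its inverse is convex. Finally, $q(\theta)\ge1/(\theta+2)$ for $\theta\ge2$. By monotonicity $q(\theta)\ge1/(\theta+4)$ for all $\theta$, and \eqref{eq:vbounds} follows.

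(c) Take $\Pi_{\theta\ell+\nu}=\Pi_{\theta\ell}+\Pi_\nu$. Then $M(\theta\ell+\nu)\le M(\theta\ell)$, which gives the first inequality. Let $\gamma$ be the probability that $M_T(\theta\ell)=0$ and $M(\theta\ell)=1$. On this event, one point of $\Pi_\nu$ in $[0,T)$ forces $M(\theta\ell+\nu)=0$, which gives the second inequality.

To see that $\gamma>0$, choose $k$ with $P[\tau_k>T]>0$ and require the following: $\tau_k>T$; $A$ has no points before $\tau_k$ and exactly $k+1$ in $(\tau_k,\tau_{k+1})$; and $\Pi_{\theta\ell}$ has no points up to $\tau_{k+1}$. Then $Z_{\theta\ell}$ first reaches one after time $T$ and is back at zero just after $\tau_{k+1}$. With probability $e(\theta)>0$ it is never positive again.
\end{proof}

We set $\vartheta(0)=\infty$. By \eqref{eq:vbounds}, the function $y\mapsto E[\vartheta(y+c\Ex)]$ is infinite at zero and finite for $y>0$. It decreases continuously and strictly to zero, so \eqref{eq:y} has a unique solution.

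The next result takes the place of a global attraction theorem.

\begin{prop}\label{prop:rigid}
Let $\Theta$ be a locally finite measure on $\mathbb R$ such that $F(\Theta_t)=x<\infty$ for all rational $t$. Then $x>0$ and $\Theta=\vartheta(x)\ell$.
\end{prop}
\begin{proof}
In \eqref{eq:loynes} we have $|X(t)-X(s)|\le(A+D+\Pi_\Theta)(s,t]$. By dominated convergence, $E[X(t)]=E[X(t-)]=x$ for all real $t$. At an atom $t$ of $\Theta$ we would have $X(t)=(X(t-)-\Pi_\Theta\{t\})^+$, which is less than $X(t-)$ with positive probability. So $\Theta$ has no atoms, and by \eqref{eq:balance} it has the density
\[
\theta(t)=e(\Theta_t)/p(\Theta_t).
\]

We first show that $\theta_0=\inf_t\theta(t)$ is positive. A stationary renewal process consists of one point followed by an ordinary renewal process. The two can therefore be coupled so that $M^0\le M+1$, and $E[M^0(\Theta_s)]\le x+1$ for all $s$. Let $\tau_k$ be the $k$-th point of the ordinary process. We have $M^0(\Theta_t)=0$ if $A$ has no points up to $\tau_k$ and the path afterwards never exceeds its value just after $\tau_k$ by more than $k$. Given $\tau_k$, these events are independent, and the largest excess is distributed as $M^0(\Theta_{t-\tau_k})$. For a fixed $k>x$, Markov's inequality gives
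\[
\theta(t)\ge e(\Theta_t)\ge E[e^{-\tau_k}]\Big(1-\frac{x+1}{k+1}\Big)>0 .
\]

Now write $\Theta_t=\theta_0\ell+\nu_t$ with $\nu_t\ge0$, and choose $t_n$ with $\theta(t_n)\to\theta_0$. Since $e$ increases with the intensity,
\[
p(\Theta_{t_n})=\frac{e(\Theta_{t_n})}{\theta(t_n)}\ge\frac{e(\theta_0)}{\theta(t_n)}\longrightarrow p(\theta_0).
\]
By \eqref{eq:strict}, $\nu_{t_n}[0,T)\to0$ for every $T$. On the event that $\Pi_{\nu_{t_n}}$ has no point in $[0,T)$ we have $M(\Theta_{t_n})\ge M_T(\theta_0\ell)$, so
\[
x=F(\Theta_{t_n})\ge e^{-\nu_{t_n}[0,T)}\,E[M_T(\theta_0\ell)].
\]
Letting $n$ and then $T$ tend to infinity gives $x\ge q(\theta_0)$. For every $t$, the left side of \eqref{eq:strict} with $\theta=\theta_0$ and $\nu=\nu_t$ is therefore at most zero. Hence $\nu_t=0$ and $x=q(\theta_0)$.
\end{proof}

\section{The large-scale limit}\label{sec:limit}

Fix a bounded sequence of strategies. We represent the system after time zero by inputs that do not depend on the strategy.

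Let $S_{j,1},S_{j,2},\dots$ be the sizes of the jobs that server $j$ starts after time zero. As waiting jobs have unobserved sizes, these are independent copies of $S$. Let $D_j$ have the points $R_j+S_{j,1}+\dots+S_{j,k}$, $k\ge0$, and let $B_j(t)$ be the busy time of the server in $(0,t]$. In that interval the server has $D_j(0,B_j(t)]$ completions and $A_j(0,\lambda t]$ arrivals, where $A_j$ is a Poisson process of rate one. The number of points of $D_j$ in $[0,T]$ is at most
\[
\kappa_j(T)=\min\{k:S_{j,1}+\dots+S_{j,k}>T\}.
\]
These variables are i.i.d.\ over $j$ and have all moments finite. In particular $C_N(0,T]$ is bounded in $L^2$.

To generate the targets of the steal probes, superpose independent Poisson processes $\Pi_1,\dots,\Pi_N$ of rate one, and send the $k$-th probe to the owner of the $k$-th point. Server $j$ is then hit $\Pi_j(0,\hat\Theta_N(t)]$ times in $(0,t]$, where $\hat\Theta_N(t)$ is the position of the last point used. By the law of large numbers, $\hat\Theta_N(t)-\Theta_N(0,t]\to0$ in probability, uniformly on bounded intervals.

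Given the observations up to time zero, all of the $A_j$, $D_j$ and $\Pi_j$ are independent. The same construction can be started at any other time.

\begin{prop}\label{prop:lln}
For each $T>0$ the following limits hold in probability.
\begin{enumerate}
\item[(a)] The empirical law of $(A_j,D_j,\Pi_j,B_j)$ converges to the law of $(A,D,\Pi_\ell,\mathrm{id})$. Moreover $\av R\to m$ and $C_N(0,T]\to T$.
\item[(b)] The supremum of $I_N$ over $[0,T]$ tends to zero, and share probes move $o(N)$ jobs in $(0,T]$.
\item[(c)] $\sup_{0\le t\le T}|W_N(t)-W_N(0)|\to0$ and $W_N-Q_N\to m$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) We have $E\av{t-B(t)}=(1-\lambda)t$. So, for fixed $t$ and $\eta>0$, all but $o(N)$ servers are idle for at most $\eta$ time units in $(0,t]$. Let $\rho_j(u)$ be the distance from $u$ to the next point of $D_j$. For such a server $|R_j(t)-\rho_j(t)|\le\eta$, unless $D_j$ has a point in $[t-\eta,t]$.

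Take $t$ large. By \eqref{eq:res}, the expected fraction of servers with $R_j>t/2$ is small, uniformly in $N$. For the other servers we apply the renewal theorem for non-lattice distributions \cite[Ch.~V]{asmussen}. Given $R_j$, the law of $\rho_j(t)$ is uniformly close to the equilibrium law with tail $E[(S-x)^+]$, and a point in $[t-\eta,t]$ has probability at most $2\eta$. By conditional independence and Chebyshev's inequality, the empirical law of the $R_j(t)$ is close to the equilibrium law with high probability, if $\eta$ is small, then $t$ is large, and then $N$ is large.

By stationarity, the empirical law of the $R_j(0)$ therefore converges to the equilibrium law. Conditional independence now gives the first claim. The other two follow by uniform integrability, using \eqref{eq:res} and the bound $\kappa_j(T)$.

(b) Only completions increase $I_N$. Throughout $(k\eta,(k+1)\eta]$, including between events that occur at the same instant, it is at most $I_N(k\eta)+C_N(k\eta,(k+1)\eta]$. This bound tends to $\eta$, which is arbitrary. A share probe sent while $I_N\le\delta$ succeeds with probability at most $\delta$, and the expected number of share probes is $O(N)$. The second claim follows.

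(c) The increment $W_N(t)-W_N(0)$ is the work that arrived in $(0,t]$ divided by $N$, minus $t$, plus $\int_0^tI_N$. It tends to zero uniformly on $[0,T]$. Finally, $W_N-Q_N-\av R$ has mean zero and variance $\mathrm{Var}(S)E[Q_N]/N$.
\end{proof}

The random measures $\Theta_N$ (in the vague topology), the variables $W_N$ and the distributions $\xi_N(t)$ are tight, since their means are bounded. Every subsequence thus has a further subsequence along which
\begin{equation}\label{eq:subseq}
\big(\Theta_N,\;W_N-m,\;(\xi_N(t))_{t\in\mathbb Q}\big)\;\Rightarrow\;\big(\Theta,\;Q,\;(\xi(t))_{t\in\mathbb Q}\big).
\end{equation}
By Proposition \ref{prop:lln}(c), $Q$ is jointly the limit of $Q_N(t)$ for every $t$. Hence $Q\ge0$, and $\Theta$ is stationary conditionally on $Q$. In particular, a fixed time is almost surely not an atom of $\Theta$. By Fatou's lemma the mean of $\xi(t)$ is at most $Q$.

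\begin{prop}\label{prop:cavity}
Almost surely $F(\Theta_t)\le Q$ for all rational $t$. If the strategies are greedy, then $\xi(t)$ is the law of $M(\Theta_t)$ given $\Theta$, and its mean $F(\Theta_t)$ is the same for all rational $t$.
\end{prop}
\begin{proof}
Fix a rational $t$ and an integer $T$. Start the construction at $t-T$ and, for the moment, measure time from there. Discard the servers that, during this window, have an arrival while idle or lose a job through a share probe. There are $o(N)$ of them, by \eqref{eq:res} and Proposition \ref{prop:lln}(b). For the others put
\[
Z_j(s)=A_j(0,\lambda s]-D_j(0,B_j(s)]-\Pi_j(0,\hat\Theta_N(s)].
\]
Lindley's recursion gives
\begin{equation}\label{eq:lindley}
X_j(T)\ge\max\Big\{X_j(0)+Z_j(T),\ \sup_{0\le s\le T}\big(Z_j(T)-Z_j(s)\big)\Big\},
\end{equation}
with equality for a greedy strategy.

By Skorokhod's representation we may assume that \eqref{eq:subseq}, the convergence of $\hat\Theta_N$ and that of the empirical law in Proposition \ref{prop:lln}(a) hold almost surely. Fix a realization. The value $Z_j(T)$ and the supremum in \eqref{eq:lindley} are determined by the three counts at time $T$ and just before each arrival. For almost every $(A,D,\Pi_\ell)$, these finitely many times are neither points of $D$ nor discontinuities of $\lim\hat\Theta_N$, and their images under $\lim\hat\Theta_N$ are not points of $\Pi_\ell$. The extended continuous mapping theorem therefore applies. After time reversal, the empirical laws of $Z_j(T)$ and of the supremum converge to the laws of $Z_{\Theta_t}(T)$ and $M_T(\Theta_t)$. This argument is pathwise in $\Theta_N$, so it does not matter how the probe times depend on the inputs.

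We return to the original time axis. By \eqref{eq:lindley}, $\xi(t)$ stochastically dominates $M_T(\Theta_t)$ for every $T$, and hence also $M(\Theta_t)$. This proves $F(\Theta_t)\le Q$. In the greedy case we also get, for integers $k,K\ge0$,
\[
\xi(t)(k,\infty)\le P[M(\Theta_t)>k\mid\Theta]+\xi(t-T)(K,\infty)+P[Z_{\Theta_t}(T)>-K\mid\Theta].
\]
The middle term has expectation at most $E[Q]/K$. For any $K'$, the last term is at most
\[
P[M(\Theta_t)>K'\mid\Theta]+(K+K')\max_iP\big[A[0,T)=i\big].
\]
As $M(\Theta_t)$ is finite, it tends to zero as $T\to\infty$. Letting $K\to\infty$ identifies $\xi(t)$.

It remains to compare the means at two rational times, say $0$ and $t>0$. Apart from the $o(N)$ shared jobs, $|X_j(t)-X_j(0)|$ is at most $A_j(0,t]+\kappa_j(t)+\Pi_j(0,\hat\Theta_N(t)]$. The average of the squares of these bounds is tight. The expected fraction of servers with $\max(X_j(0),X_j(t))>K$ is $O(1/K)$. By the Cauchy--Schwarz inequality,
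\[
\av{(X(t)-K)^+}-\av{(X(0)-K)^+}\to0
\]
in probability, as $N$ and then $K$ tend to infinity. Since $Q_N(t)-Q_N(0)\to0$, the same holds with $\min(X,K)$ in place of $(X-K)^+$. Thus $\xi(t)$ and $\xi(0)$ have the same mean.
\end{proof}

\begin{theo}[Universality]\label{th:univ}
For any bounded sequence of greedy strategies, every limit \eqref{eq:subseq} has the form
\[
\Theta=\theta\ell,\qquad \xi(t)=\pi_\theta\quad\text{for all rational }t,
\]
where $\theta$ is a random variable with values in $(0,\infty)$ and $q(\theta)\le Q$.
\end{theo}
\begin{proof}
By Proposition \ref{prop:cavity}, almost every realization of $\Theta$ satisfies the hypothesis of Proposition \ref{prop:rigid}.
\end{proof}

\section{A bound for all strategies}\label{sec:lower}

Define the \emph{idleness-weighted} expectation by $E^\circ[f]=E[I_N(0)f]/(1-\lambda)$, and let $P^\circ$ be the corresponding probability measure. Identity \eqref{eq:decomp} below is the work decomposition law of \cite{boxma}; see \cite{scully} for its use in multiserver queues.

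\begin{prop}\label{prop:decomp}
For every strategy and $s>0$,
\begin{equation}\label{eq:decomp}
E[e^{-sW_N}]=\frac{1-\lambda}{1-\lambda N(1-E[e^{-sS/N}])/s}\;E^\circ[e^{-sW_N}].
\end{equation}
For a bounded sequence and a limit \eqref{eq:subseq}, the law of $W_N-m$ under $P^\circ$ converges to that of a variable $Y\ge0$. Moreover $Q$ has the law of $Y+c\Ex$, with $Y$ and $\Ex$ independent.
\end{prop}
\begin{proof}
The process $W_N$ decreases at rate $1-I_N$ and jumps by $S/N$ at rate $\lambda N$. Transfers do not affect it. Stationarity of $e^{-sW_N}$ gives
\[
sE[(1-I_N)e^{-sW_N}]=\lambda N(1-E[e^{-sS/N}])\,E[e^{-sW_N}],
\]
which is \eqref{eq:decomp}. The fraction in \eqref{eq:decomp} is the transform of the M/G/1 workload divided by $N$, and it tends to $1/(1+cs)$. The continuity theorem for Laplace transforms gives the convergence and the decomposition. As $Q\ge0$ and $\Ex$ takes arbitrarily small values, $Y\ge0$.
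\end{proof}

\begin{theo}[Lower Bound]\label{th:lower}
If a sequence of strategies has bounded probe rates and steal rates at most $b+o(1)$, then
\[
\liminf d_N\ge c+y(b).
\]
\end{theo}
\begin{proof}
We may assume that the lower limit is finite, and pass to a subsequence that attains it and satisfies \eqref{eq:subseq}. Since $\Theta$ is stationary given $Q$, we have $E[\Theta\mid Q]=\bar\theta\ell$ for some function $\bar\theta$ of $Q$. Fatou's lemma gives $E[\bar\theta]\le b$. By Propositions \ref{prop:cavity} and \ref{prop:convex},
\[
Q\ge E[F(\Theta_0)\mid Q]\ge q(\bar\theta),
\]
that is, $\bar\theta\ge\vartheta(Q)$. Proposition \ref{prop:decomp} and the convexity of $\vartheta$ now yield
\begin{equation}\label{eq:chain}
b\ge E[\vartheta(Q)]=E[\vartheta(Y+c\Ex)]\ge E\big[\vartheta(E[Y]+c\Ex)\big].
\end{equation}
Hence $E[Y]\ge y(b)$, and $\lim d_N\ge E[Q]=c+E[Y]$ by Fatou's lemma.
\end{proof}

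Since $E[\vartheta(c\Ex)]=\infty$, inequality \eqref{eq:chain} also shows that
\begin{equation}\label{eq:Ypos}
P[Y=0]=0
\end{equation}
for every limit of a bounded sequence.

\section{Stealing with backoff}\label{sec:backoff}

In this section all moments of $S$ are finite. We fix $L\ge0$ and $a>0$, and use the strategy $(L,r)$ with $r=a/(1-\lambda)$. Each server is hit by paced probes at rate $\psi_N=rI_N$, so that $E[\psi_Nf]=aE^\circ[f]$. The probe rate is at most $a+L$.

In view of Proposition \ref{prop:decomp}, we need the law of the workload under $P^\circ$. This measure can give weight to events that are rare under $P$, so it requires separate estimates. Below, $C$ denotes constants that do not depend on $N$. By \eqref{eq:regime} we have $P^\circ\le CN\cdot P$, so events of probability $O(N^{-2})$ are negligible under $P^\circ$.

\begin{prop}\label{prop:moments}
The system has a unique stationary distribution. The quantities $E^\circ\av{X^2}$ and $E[W_N^2]$ are bounded in $N$, and there is a constant $C_0$ such that
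\begin{equation}\label{eq:R2}
E\big[\big((\av{R^2}-C_0)^+\big)^4\big]=O(N^{-2}).
\end{equation}
\end{prop}
\begin{proof}
Let $V_j$ be the unfinished work at server $j$. For $k=2,3$, no transfer increases $\av{V^k}$. The drift of $\av{V^2}$ is therefore at most $2m-2(1-\lambda)W_N$. From any set $\{W_N\le w\}$, the system empties within time $Nw$ if there are no arrivals. The Foster--Lyapunov criterion \cite{meyn} gives positive recurrence and a unique stationary distribution.

Suppose a paced probe takes a job of size $S$ from server $j$ and leaves work $V'$ behind. This lowers $\sum_iV_i^k$ by at least $kS(V')^{k-1}$. Given the observations, the mean of this amount is at least $k((X_j-1)^+)^{k-1}$. Including this term in the drift, the comparison theorem \cite{meyn} gives, first for $k=2$ and then for $k=3$,
\begin{align}
2(1-\lambda)E[W_N]+2aE^\circ\av{(X-1)^+}&\le 2m,\label{eq:k2}\\
3aE^\circ\av{((X-1)^+)^2}&\le 6mE[W_N]+E[S^3].\label{eq:k3}
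\end{align}

We next prove \eqref{eq:R2}. Suppose the job in service at server $j$ at time zero started in $(-n-1,-n]$. Its size then exceeds $n$, and it is among the first $\kappa_j(1)$ jobs of the construction started at $-n-1$. In that construction put
\[
\zeta_{j,n}=\max_{k\le\kappa_j(1)}S_{j,k}^2\,1[S_{j,k}>n].
\]
Then $\av{R^2}\le\sum_{n\ge0}\av{\zeta_n}$. For each $n$ the $\zeta_{j,n}$ are i.i.d.\ over $j$, and Wald's identity gives $E[\zeta_{j,n}^4]\le E[\kappa_j(1)]\,E[S^8;S>n]$. Hence $\sum_n\|\zeta_{1,n}\|_4<\infty$. The fourth moment bound for independent sums gives $\|\av{\zeta_n}-E[\zeta_{1,n}]\|_4\le CN^{-1/2}\|\zeta_{1,n}\|_4$. Summing over $n$ proves \eqref{eq:R2} with $C_0=\sum_nE[\zeta_{1,n}]$.

From \eqref{eq:R2} we get $E^\circ\av{R^2}\le C_0+1+O(1/N)$. Together with \eqref{eq:k2}, this bounds $E^\circ[W_N]=E^\circ[Q_N]+E^\circ\av R$. The M/G/1 workload divided by $N$ has bounded first and second moments, so \eqref{eq:decomp} bounds $E[W_N]$. Then \eqref{eq:k3} bounds $E^\circ\av{X^2}$. This in turn bounds $E^\circ[W_N^2]\le 2E^\circ\av{R^2}+4mE^\circ\av{X^2}$, and \eqref{eq:decomp} bounds $E[W_N^2]$.
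\end{proof}

The sequence of strategies is thus bounded, and Sections \ref{sec:limit} and \ref{sec:lower} apply to it. Since $Q_N^2\le p_N\av{X^2}$, we also have, for all $\epsilon,\delta>0$,
\begin{equation}\label{eq:smallp}
P^\circ[p_N<\epsilon,\ Q_N>\delta]\le C\epsilon/\delta^2 .
\end{equation}

\begin{prop}\label{prop:palm}
We have $E^\circ[I_N]\to0$, and $P^\circ[\av R>m+\delta]\to0$ for every $\delta>0$.
\end{prop}
\begin{proof}
Let $N_\infty$ be the number of jobs that have arrived by time zero and whose size exceeds the time since their arrival. It is Poisson with mean $\lambda N$. All these jobs are still present, so $I_N\le Q_N+1-N_\infty/N$. Therefore
\[
P^\circ[I_N>2\delta]\le P^\circ[N_\infty<(1-\delta)N]+P^\circ[p_N<\epsilon,\,Q_N>\delta]+\frac{E[\psi_Np_N;\,I_N>2\delta]}{a\epsilon}.
\]
The first term is exponentially small, and the second is bounded by \eqref{eq:smallp}. Successful paced probes occur at rate $N\psi_Np_N$. Each ends an idle period, so there are at most $N(1+C_N(0,1])$ of them in $(0,1]$. The last numerator is thus at most
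\[
E\Big[1+C_N(0,1];\ \sup_{[0,1]}I_N>2\delta\Big],
\]
which tends to zero by Proposition \ref{prop:lln}(b). Letting $N\to\infty$ and then $\epsilon\to0$ proves the first claim.

For the second claim assume $\delta<1$, put $\eta=\delta/4$ and start the construction of Section \ref{sec:limit} at time $-T$. Write $R_j'=R_j(-T)$ and
\[
U_j=\sup_{T-\eta\le u\le T}\rho_j(u),\qquad K_j=\max_{k\le\kappa_j(T)}S_{j,k},
\]
where $\rho_j(u)$ is again the distance from $u$ to the next point of $D_j$. Every server has $R_j(0)\le R'_j+K_j$. A server that was idle for at most $\eta$ time units in $(-T,0]$ has $R_j(0)\le U_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:RU}
\av R\le\av U+\Big(\av{(R'+K)^2}\cdot\frac1\eta\int_{-T}^0I_N(t)\,dt\Big)^{1/2}.
\end{equation}
For fixed $T$, the first factor under the root is at most a constant, outside an event of probability $O(N^{-2})$. This follows from \eqref{eq:R2} and the fourth moment bound for the i.i.d.\ variables $K_j^2$. Since $E[I_N(0)I_N(t)]\le E[I_N^2]$, the integral has $E^\circ$-expectation at most $TE^\circ[I_N]$. So the root tends to zero in $P^\circ$-probability.

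The variable $U_j$ is at most $\rho_j(T-\eta)$ plus the total length of the renewal intervals that begin in $(T-\eta,T]$. The mean residual lifetime of a renewal process with spacings distributed as $S$ is bounded and converges to $m$ \cite[Ch.~V]{asmussen}. With Blackwell's theorem this gives $E[U_j\mid R_j']\le m+2\eta$ when $R_j'\le T/2$ and $T$ is large. In all cases $E[U_j\mid R_j']\le R_j'+C$, with $C$ independent of $T$. The average of these conditional means is thus at most
\[
m+2\eta+(2/T+4C/T^2)\av{(R')^2}.
\]
By \eqref{eq:R2}, for $T$ large and fixed, this is at most $m+5\eta/2$ outside an event of probability $O(N^{-2})$.

Given the $R_j'$, the $U_j$ are independent and satisfy $0\le U_j-(R_j'-T+\eta)^+\le K_j$. The fourth moment bound therefore gives $P[\av U>m+3\eta]=O(N^{-2})$. The claim now follows from \eqref{eq:RU}.
\end{proof}

Define
\[
h(x)=\frac{\vartheta(x)\,\big(1-p(\vartheta(x))\big)^L}{a},\qquad x>0.
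\]
By Proposition \ref{prop:q}, $h$ is continuous and strictly decreasing from $\infty$ to $0$.

\begin{theo}[Stationary Limit]\label{th:limit}
Let all moments of $S$ be finite, and use the strategy $(L,a/(1-\lambda))$. If $\beta=\infty$, let $Q$ be the solution of $h(Q)=1$. If $\beta<\infty$, let $Q$ have density proportional to
\begin{equation}\label{eq:density}
\exp\Big(\frac1c\int_1^x\big(h(u)-1\big)\,du\Big),\qquad x>0.
\end{equation}
Then $(Q_N,\xi_N)\Rightarrow(Q,\pi_{\vartheta(Q)})$. The mean waiting time converges to $E[Q]$, the probe rate converges to $E[\vartheta(Q)]$, and both limits are finite.
\end{theo}
\begin{proof}
Take any limit \eqref{eq:subseq}. Let $\theta$ be as in Theorem \ref{th:univ} and $Y$ as in Proposition \ref{prop:decomp}. Put $\Psi_N=\int_0^1\psi_N(t)\,dt$.

\emph{Step 1: the limit of $\Psi_N$.} At rational times $p_N(t)$ converges to $p=p(\theta)>0$. Its variation is bounded by the numbers of arrivals, completions and probes divided by $N$, and these converge to multiples of $\ell$. The convergence is therefore uniform on $[0,1]$.

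We now count events in $(0,1]$, divided by $N$ and up to errors that vanish in probability. The number of successes in a sequence of trials differs from the sum of their conditional success probabilities by a martingale, here of variance $O(N)$. So successful probes amount to $\theta p$, and successful paced probes to $p\Psi_N$. The fraction of idle servers and the arrivals at idle servers are negligible. Hence the idle periods that begin, including those of length zero, also amount to $\theta p$, and those that survive the initial burst amount to $\theta p(1-p)^L$. All but a negligible number of the latter end with a successful paced probe. Jointly with \eqref{eq:subseq}, we obtain
\[
\Psi_N\Rightarrow\Psi=\theta(1-p(\theta))^L>0 .
\]

\emph{Step 2: $Q=q(\theta)$.} Only local arrivals increase $X_j$. For $t\in[0,1]$ we thus have $(X_j(1)-2K)^+\le(X_j(t)-K)^++(A_j(0,1]-K)^+$, and so
\[
\Psi_N\Big(\av{(X(1)-2K)^+}-\av{(A(0,1]-K)^+}\Big)\le\int_0^1\psi_N(t)\av{(X(t)-K)^+}\,dt .
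\]
The right side has mean at most $aE^\circ\av{X^2}/K\le C/K$. As $\Psi>0$, it follows that $\av{(X(1)-2K)^+}\to0$ in probability, as $N$ and then $K$ tend to infinity. Hence $Q$ is the mean of $\xi(1)=\pi_\theta$. Consequently $\theta=\vartheta(Q)$ and $\Psi=ah(Q)$.

\emph{Step 3: $\Psi_N$ is uniformly integrable.} We have
\[
\Psi_N\le\frac1\epsilon\int_0^1\psi_Np_N\,dt+\int_0^1\psi_N1[p_N<\epsilon]\,dt .
\]
The first integral is bounded in $L^2$. Indeed, it differs from the number of successful paced probes divided by $N$, which is at most $1+C_N(0,1]$, by a martingale of variance at most $a/N$. The second integral has mean $aP^\circ[p_N<\epsilon]$, and \eqref{eq:smallp} gives
\[
P^\circ[p_N<\epsilon]\le\frac{C\epsilon}{\delta^2}+P^\circ[W_N\le m+3\delta]+P^\circ[\av R>m+\delta]+P^\circ[W_N-Q_N-\av R>\delta].
\]
The third term vanishes by Proposition \ref{prop:palm}. The fourth is at most $\mathrm{Var}(S)E^\circ[Q_N]/(N\delta^2)$. The upper limit in $N$ is thus at most $C\epsilon/\delta^2+P[Y\le3\delta]$. By \eqref{eq:Ypos}, this can be made arbitrarily small by choosing first $\delta$ and then $\epsilon$.

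\emph{Step 4: the law of $Q$.} For bounded Lipschitz $\varphi$, Steps 1 to 3 and Proposition \ref{prop:lln}(c) give
\[
E^\circ[\varphi(W_N-m)]=\frac1aE\int_0^1\psi_N(t)\,\varphi(W_N(t)-m)\,dt\longrightarrow E[h(Q)\varphi(Q)].
\]
Thus $P[Y\in dx]=h(x)P[Q\in dx]$. If $c=0$, then $Y$ and $Q$ have the same law, so $h(Q)=1$ almost surely. If $c>0$, then $Q$, being distributed as $Y+c\Ex$, has a density $f$ with
\[
f(x)=\frac1c\int_0^xe^{-(x-u)/c}\,h(u)f(u)\,du .
\]
Hence $cf'=(h-1)f$ on $(0,\infty)$, which gives \eqref{eq:density}. The limit does not depend on the subsequence, so the whole sequence converges.

Finally, $W_N$ is bounded in $L^2$, so $E[Q_N]=E[W_N]-\lambda m\to E[Q]$. The variable $\Theta_N(0,1]$ is at most $LC_N(0,1]+\Psi_N$ plus a martingale of variance $a/N$. It is therefore uniformly integrable, and its mean converges to $E[\theta]=E[\vartheta(Q)]$.
\end{proof}

\section{Optimal stealing and sharing}\label{sec:opt}

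Let $d_N^*(b)$ be the infimum of the mean waiting time over all strategies of Section \ref{sec:system} with probe rate at most $b$.

\begin{theo}[Optimal Trade-off]\label{th:opt}
Let all moments of $S$ be finite and let $b>0$. Then
\[
d_N^*(b)\to c+y(b).
\]
If $\beta=\infty$, this limit equals $q(b)$ and is attained by the strategy $(0,b/(1-\lambda))$. If $\beta<\infty$, then for each $\epsilon>0$ there are $L$ and $a$, independent of $N$, such that for large $N$ the strategy $(L,a/(1-\lambda))$ has probe rate at most $b$ and mean waiting time at most $c+y(b)+\epsilon$.
\end{theo}
\begin{proof}
The lower bound is Theorem \ref{th:lower}. If $\beta=\infty$, then $c=0$ and $y(b)=q(b)$. The strategy $(0,b/(1-\lambda))$ has probe rate exactly $b$, and Theorem \ref{th:limit} gives $d_N\to q(b)$.

Let $\beta<\infty$ and $y=y(b)+\epsilon/2$. For each $L$ choose $a$ such that $h(y)=1$. Then $h$ equals
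\[
h_L(x)=\frac{\vartheta(x)}{\vartheta(y)}\left(\frac{1-p(\vartheta(x))}{1-p(\vartheta(y))}\right)^{L}.
\]
Since $p$ is strictly decreasing, $h_L(x)$ increases to infinity for $x<y$ and decreases to zero for $x>y$, as $L\to\infty$. The density \eqref{eq:density} is proportional to
\[
f_L(x)=\exp\Big(\frac1c\int_y^x\big(h_L(u)-1\big)\,du\Big),
\]
which for $x\ne y$ decreases to $e^{-(x-y)/c}\,1[x>y]$. By Theorem \ref{th:limit} with $L=0$, the function $(1+x+\vartheta(x))f_0(x)$ is integrable. By dominated convergence, the limiting mean waiting time tends to $y+c$ as $L\to\infty$, and the limiting probe rate tends to $E[\vartheta(y+c\Ex)]<b$. Any sufficiently large $L$ has the required properties.
\end{proof}

\begin{corol}[Stealing versus Sharing]\label{cor:share}
For any sequence of strategies that use only share probes, at a bounded probe rate, $d_N\to\infty$. If all moments of $S$ are finite, stealing with any fixed positive probe rate can keep $d_N$ bounded.
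\end{corol}
\begin{proof}
Theorem \ref{th:lower} applies with every $b>0$, and $y(b)\to\infty$ as $b\to0$. The second claim follows from Theorem \ref{th:limit} with $L=0$.
\end{proof}

\begin{corol}[Range of the Mean Field Model]\label{cor:mf}
Let all moments of $S$ be finite, and consider constant rate stealing with probe rate $b$. If $\beta=\infty$, then $\xi_N\to\pi_b$ in probability and $d_N\to q(b)$. If $\beta<\infty$, then $\liminf d_N>q(b)$, for this strategy and for every other strategy with probe rate at most $b$.
\end{corol}
\begin{proof}
The first claim is Theorem \ref{th:limit} with $L=0$ and $a=b$. For the second, $\vartheta$ is positive and strictly decreasing, so it is not affine on $(y(b),\infty)$. Jensen's inequality applied to \eqref{eq:y} is then strict. It gives $b>\vartheta(y(b)+c)$, that is, $c+y(b)>q(b)$. Now apply Theorem \ref{th:lower}.
\end{proof}

The term $c$ is the limiting mean waiting time of a single FCFS server that receives all jobs and works $N$ times as fast. The next result shows how quickly additional probes remove the rest.

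\begin{corol}[Large Probe Rates]\label{cor:large}
Let all moments of $S$ be finite and let $\beta<\infty$. As $b\to\infty$, the product $y(b)e^{cb}$ stays between two positive constants. In contrast, the limiting mean waiting time of constant rate stealing is
\[
c+\frac{E[c\Ex\,\vartheta(c\Ex)]+o(1)}{b},
\]
where the expectation is positive and finite.
\end{corol}
\begin{proof}
By \eqref{eq:vbounds}, $E[\vartheta(y+c\Ex)]=c^{-1}\log(1/y)+O(1)$ as $y\to0$. This proves the first claim.

For $L=0$ and $a=b$, the limiting mean waiting time is $c+E[Y]$, and Step 4 in the proof of Theorem \ref{th:limit} gives $E[Y]=E[Q\vartheta(Q)]/b$. Since $x\vartheta(x)\le1+x$, we get $E[Y]\le(1+c)/(b-1)$ for $b>1$. So $Y+c\Ex\to c\Ex$ in $L^1$, and the same bound on $x\vartheta(x)$ gives $E[Q\vartheta(Q)]\to E[c\Ex\,\vartheta(c\Ex)]$.
\end{proof}

\paragraph{Exponential job sizes} Here $\pi_\theta$ is geometric, $\vartheta(x)=1/x$ and $c=1/\beta$. For finite $\beta$ and constant rate stealing, $Q$ has a Gamma distribution with shape $1+\beta/b$ and rate $\beta$. The mean waiting time thus tends to $1/\beta+1/b$. The optimum is $1/\beta+y$, where
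\[
\beta e^{\beta y}\int_{\beta y}^\infty\frac{e^{-u}}{u}\,du=b .
\]
With one spare server ($\beta=1$) and five probes per job ($b=5$), the avoidable waiting time is $0.2$ for constant rate stealing and about $0.004$ at the optimum.

\section{Conclusions and future work}\label{sec:concl}

We determined the smallest mean waiting time that randomized single-job stealing and sharing can achieve for a given probe rate, in many-server heavy traffic and for non-lattice job sizes with all moments finite. The queue with negative customers, introduced in \cite{vh} as a model of two particular strategies, describes every bounded sequence of greedy strategies in this limit. When the number of spare servers $N(1-\lambda)$ grows, nothing is gained over stealing at a constant rate. When it stays bounded, the optimum is approached by probing in a burst and then backing off.

Several questions are not settled here. We do not prove that the fixed point of \cite{vh} is exact at a fixed load below one. The lower bound holds for all non-lattice job sizes with finite variance, but our proof that it is attained uses higher moments. Lattice job sizes, including deterministic ones, are excluded because the completions of different servers may then remain synchronized. Finally, strategies that move several jobs at once, transfer jobs between busy servers or remember promising targets lie outside our class and may do better.

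\end{document}
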